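\documentclass[12pt,notitlepage]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\nul}{\text{\o}}

\begin{document}

\title{Unidirectional substitutes and complements:\\ How large can a domain be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stable many-to-one matchings exist under the unidirectional substitutes and complements (USC) condition of Huang (2021). We ask how many choice functions on $n$ workers another condition could allow. A domain is closed if it is preserved when a firm is endowed with some workers; any prohibition of specified substitutes and complements defines a closed domain. Among closed domains with a stable and worker-strategy-proof mechanism, the largest are exactly the multi-group USC domains with at most two workers per group. If only existence is required, a ranking of complementary pairs gives a larger closed domain, and every largest closed domain has this form apart from boundedly many workers. A closed domain that guarantees stability has at most $2^{2^n-1}$ members, and only $2^{O(2^n/\sqrt n)}$ if the effects between workers are bidirectional. Closed or not, no domain of choice functions induced by strict preferences reaches the cube of the size of the largest multi-group USC domain.
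\end{abstract}

\section{Introduction}\label{Sec_Intro}

A clearinghouse that promises a stable matching has to restrict the choice functions that firms may submit, and it would like to exclude as few as possible. Suppose there are a skilled worker $s$ and an unskilled worker $u$. A firm can have nine choice functions. Four of them decide on each worker separately. The other five come from the preferences
\begin{equation}\label{exam_in}
\begin{aligned}
&f_1:\{s\}\succ\{u\}\succ\emptyset &\qquad &f_3:\{s,u\}\succ\{s\}\succ\emptyset &\qquad &f_5:\{s,u\}\succ\emptyset\\
&f_2:\{u\}\succ\{s\}\succ\emptyset & &f_4:\{s,u\}\succ\{u\}\succ\emptyset
\end{aligned}
\end{equation}
Besides the four separable functions, the substitutes condition (\citealp{RS90}) allows $f_1$ and $f_2$. The \textbf{unidirectional substitutes and complements} (henceforth USC) condition of \cite{H21}, which lets $s$ affect the decision on $u$ but not conversely, allows $f_1$ and $f_3$. The same-side substitutability and cross-side complementarity (henceforth SSCC) condition of \cite{O08}, with $s$ and $u$ on opposite sides, allows $f_3$, $f_4$, and $f_5$. All three conditions guarantee a stable matching, and none of the three domains contains another. We therefore compare them by size, which here is $6$, $6$, and $7$.

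With many workers the comparison changes. Under USC, a firm may use a different rule for unskilled workers for each set of skilled workers it hires. If two of $n$ workers are unskilled, this gives at least $6^{2^{n-2}}$ choice functions, while the substitutes and SSCC conditions allow only $2^{O(2^n/\sqrt n)}$. Could a further condition improve on USC by a similar margin?

This paper shows that none can, and describes the improvements that remain. Our sharp results concern \textbf{closed} domains, which are preserved when a firm is endowed with some workers. The three conditions above define closed domains. So does the extension of USC to several ranked groups proposed in Section 6 of \cite{H21}.

We first show that this extension is exactly optimal when workers' incentives matter. Let $h_0=1$ and $h_{n+1}=h_n(h_n+1)$, so that $h_1,h_2,\ldots$ is $2,6,42,1806,\ldots$. A closed domain with a stable and worker-strategy-proof mechanism has at most $h_n$ members. Equality holds precisely for the multi-group USC domains with at most two workers per group (Theorem \ref{thm_sp}).

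If we ask only for existence, USC is not optimal. Ranking \emph{pairs} of workers, and letting the two members of each pair be mutual complements, gives closed domains of sizes $2,7,56,3241,\ldots$. Every largest closed domain that guarantees stability has this form, apart from a number of workers bounded independently of $n$, and its size is at most $2^{2^n-1}$ (Theorem \ref{thm_exist}). Moreover, size forces unidirectionality. If a closed domain guarantees stability and has at least $2^{\varepsilon2^n}$ members, then some nonempty set of $O(\varepsilon^{-2})$ workers never affects decisions on the others (Theorem \ref{thm_uni}).

Finally, we count all choice functions induced by strict preferences. There are fewer than $h_n^3$ of them, which limits every possible improvement on USC, closed or not. There are also at least $2^{(7/4-o(1))2^n}$ of them (Theorem \ref{thm_all}). The table below lists the base $\beta$ for which each domain has $(\beta+o(1))^{2^n}$ members.

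\begin{center}
\begin{tabular}{ll}
Domain & $\beta$\\\hline
Substitutes; SSCC & $1$\\
USC with two unskilled workers & $1.565\ldots$\\
Multi-group USC, at most two workers per group & $1.597\ldots$\\
Ranked complementary pairs & $1.657\ldots$\\
Any closed domain that guarantees stability & at most $2$\\
All choice functions & between $3.36$ and $4$
\end{tabular}
\end{center}

\subsection{Related literature}

Limits to existence theorems in matching are usually stated as maximality under inclusion; see \cite{HM05}, \cite{HK08}, and, for pairwise stability, \cite{GJMNO26}. Such results do not rank domains that are not nested. Our question is the matching counterpart of the search for the largest Condorcet domain (\citealp{F97}). Conditions found alongside or after USC include the unimodularity, balancedness, and concavity conditions of \cite{H23a,H22,H23b}. These need not define closed domains, but the upper bound of Theorem \ref{thm_all} applies to them. \cite{IRSG26} obtained existence by also restricting workers' preferences, which we leave unrestricted.

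The closest work on counting is \cite{E07}. He showed that substitutable and consistent choice rules are a vanishing fraction of all choice rules, and that there are nevertheless $2^{\Omega(2^n/\sqrt n)}$ of them. \cite{FZ20} obtained a doubly exponential lower bound under the additional assumption of cardinal monotonicity. These papers count the members of given domains, whereas we maximize over domains. We are not aware of earlier results on this maximum, or of earlier bounds of order $2^{\Theta(2^n)}$ on the number of choice functions induced by preferences.

Several of our tools are borrowed. The markets in Lemma \ref{lma_cycle} are longer versions of the two-firm counterexamples of \cite{HK08} and \cite{H21}, and the manipulation used there follows \cite{R82}. The parity of cycles plays the same role in signed graphs (\citealp{Ha53}) and Boolean networks (\citealp{A08}). Lemma \ref{lma_exist} uses the fixed-point method of \cite{A00} and \cite{EO04}, and Lemma \ref{lma_sat} is part of the correspondence between choice functions and convex geometries (\citealp{K99}). In Theorem \ref{thm_all}, the upper bound adapts an argument of \cite{C61} for threshold functions, and the acyclicity step of the lower bound adapts the element matchings of discrete Morse theory (\citealp{J08}). Our contribution lies in the counting inequalities and the extremal results they yield.

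Section \ref{Sec_M} sets up the model. Section \ref{Sec_Mech} treats strategy-proof mechanisms, Section \ref{Sec_Ex} existence, and Section \ref{Sec_All} domains that need not be closed. Section \ref{Sec_Concl} states what remains open. The Appendix contains the proofs.

\section{Model}\label{Sec_M}

\subsection{Discrete matching market}

Fix a set $W$ of $n\geq1$ workers. We write $X+w$ for $X\cup\{w\}$ and $X-w$ for $X\setminus\{w\}$. Logarithms are to base $2$.

A \textbf{choice function} on a set $K$ of workers is a map $C$ that selects from each $X\subseteq K$ its best subset according to some strict, complete, and transitive preference over $2^K$. Preferences that induce the same map are not distinguished. Every choice function satisfies
\begin{equation}\label{irc}
C(X)\subseteq Y\subseteq X\quad\Longrightarrow\quad C(Y)=C(X).
\end{equation}
A worker in $X\setminus C(X)$ is \textbf{rejected} from $X$. A set $A$ is \textbf{satisfactory} if $C(A)=A$. The satisfactory sets are exactly the values of $C$, and $r(C)$ denotes their number.

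A market consists of a finite set $F$ of firms, a choice function $Ch_f$ on $W$ for each firm, and a strict preference $\succ_w$ over $F\cup\{\nul\}$ for each worker, where $\nul$ stands for unemployment. A matching $\eta$ assigns each worker an element $\eta(w)$ of $F\cup\{\nul\}$, and $\eta(f)$ is the set of workers assigned to $f$. Let $A_f(\eta)=\{w\mid f\succeq_w\eta(w)\}$ be the set of workers available to $f$. The matching is \textbf{stable} if
\begin{equation}\label{stable}
\eta(w)\succeq_w\nul\ \text{ for all }w\in W,\qquad \eta(f)=Ch_f(A_f(\eta))\ \text{ for all }f\in F.
\end{equation}
This is individual rationality together with the absence of blocking coalitions, as in \cite{H21}. We also take the next definition from that paper.

\begin{definition}\label{Def_sc}
\normalfont
Let $w\neq w'$. Worker $w$ is a \textbf{substitute} to $w'$ for $C$ if some $X$ containing both has $w'\in C(X-w)$ and $w'\notin C(X)$. She is a \textbf{complement} to $w'$ if some $X$ containing both has $w'\notin C(X-w)$ and $w'\in C(X)$. In either case $w$ \textbf{affects} $w'$. A choice function without complements is \textbf{substitutable}.
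\end{definition}

\subsection{Closed domains}

A \textbf{domain} $\D$ is a set of choice functions on $W$. It \textbf{guarantees stability} if a stable matching exists in every market whose firms have choice functions in $\D$. The number of firms is arbitrary, and several firms may have the same choice function. The domain \textbf{admits a stable and strategy-proof mechanism} if, for every such collection of firms, one can select a stable matching for each profile of workers' preferences so that no worker gains by misreporting.

For $Z\subseteq W$, define
\[
C^Z(X)=C(X\cup Z)\setminus Z .
\]
This is how the firm recruits when it already has access to staff equivalent to the workers in $Z$.\footnote{The operation is the ordinal version of the endowment of a valuation in \cite{HM05}. To see that $C^Z$ is a choice function, rank the subsets of $W\setminus Z$ by their best unions with a subset of $Z$, and put all other sets last.}

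\begin{definition}
\normalfont
A domain $\D$ is \textbf{closed} if $C^Z\in\D$ for all $C\in\D$ and $Z\subseteq W$.
\end{definition}

If $X$ shows that $w$ is a substitute (complement) to $w'$ for $C^Z$, then $X\cup Z$ shows the same for $C$. Hence every condition that consists of a list of prohibited substitutes and complements defines a closed domain.

\subsection{Hierarchies}

\begin{definition}\label{Def_hier}
\normalfont
A \textbf{hierarchy} is an ordered partition of $W$ into nonempty groups, each divided into two sides, one of which may be empty. Its domain consists of all choice functions such that
\begin{description}
\item[(i)] within a group, no worker is a complement to a worker on her own side or a substitute to a worker on the other side;
\item[(ii)] no worker affects a worker of an earlier group.
\end{description}
In a \textbf{USC hierarchy}, every group has an empty side. A \textbf{complementary pair} is a group with one worker on each side.
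\end{definition}

A hierarchy with one group expresses the SSCC condition. USC hierarchies with one, two, or more groups express the substitutes condition, the USC condition, and its multi-group extension, respectively. All these domains are closed.

Consider a single group whose sides have $p$ and $q$ workers, and let
\[
g_{p,q}(x)=\sum_C x^{r(C)},
\]
where $C$ ranges over the choice functions on that group that satisfy (i). The list in the Introduction gives
\begin{equation}\label{small}
\begin{aligned}
h(x)&:=g_{1,0}(x)=x+x^2, \qquad g_{2,0}(x)=h(h(x))=x+2x^2+2x^3+x^4,\\
\pi(x)&:=g_{1,1}(x)=h(h(x))+x^2 .
\end{aligned}
\end{equation}
Write $h^{(k)}$ for the $k$-fold iterate of $h$, so that $h_n=h^{(n)}(1)$. A firm can pick its rule for the later groups separately for each satisfactory subset of the first group (Lemma \ref{lma_dec}). Thus, a hierarchy whose groups have sides of sizes $(p_1,q_1),\ldots,(p_N,q_N)$ has a domain of size
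\begin{equation}\label{size}
g_{p_1,q_1}\circ\cdots\circ g_{p_N,q_N}(1).
\end{equation}

\section{Mechanism}\label{Sec_Mech}

For a USC hierarchy, the multi-stage Deferred Acceptance (henceforth DA) mechanism of \cite{H21} runs the worker-proposing DA for one group after another, each firm keeping the workers it has hired in earlier stages. With at most two workers per group, it is stable and strategy-proof. No other mechanism has these properties on a larger closed domain.

\begin{theorem}\label{thm_sp}
\normalfont
A closed domain that admits a stable and strategy-proof mechanism has at most $h_n$ members. The domains of this kind with exactly $h_n$ members are the domains of the USC hierarchies in which every group has at most two workers.
\end{theorem}

The proof first places the domain inside that of a USC hierarchy. It then shows that one never loses choice functions by removing a worker from her group and ranking her just below it. The old domain need not be contained in the new one, so we construct an injection between them. The injection preserves the number of satisfactory sets, which allows us to apply it anywhere in the hierarchy.

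\begin{example}
\normalfont
Let $n=4$. The original USC condition with two skilled and two unskilled workers allows $g_{2,0}(6)=1806$ choice functions. By Theorem \ref{thm_sp}, every closed domain with $1807$ members contains firms for which either some market has no stable matching or every stable mechanism can be manipulated.
\end{example}

\section{Existence}\label{Sec_Ex}

Let $M_n$ be the maximum size of a closed domain on $n$ workers that guarantees stability, with $M_0=1$. The following construction shows that $M_n>h_n$ for every $n\geq2$.

\begin{example}\label{exam_pairs}
\normalfont
Arrange the workers in ranked complementary pairs, preceded by a single worker if $n$ is odd. For instance, a clinic may need a surgeon and an anesthetist together, and then choose its next two employees according to which of the first two it obtained. This domain guarantees stability (Lemma \ref{lma_exist}). By (\ref{size}), its size $a_n$ is given by $a_0=1$ and
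\[
a_n=\pi(a_{n-2})\ \text{ for even }n,\qquad a_n=h(a_{n-1})\ \text{ for odd }n.
\]
Thus $a_2=7$, $a_3=56$, and $a_4=3241$.
\end{example}

One might expect larger groups with two sides to do better still. They do not, except possibly at the very end of the hierarchy.

\begin{theorem}\label{thm_exist}
\normalfont
\begin{description}
\item[(i)] $a_n\leq M_n\leq 2^{2^n-1}$ for every $n$.
\item[(ii)] There is a constant $n_0$, independent of $n$, with the following property. Every closed domain that guarantees stability and has $M_n$ members is the domain of a hierarchy consisting of at most one single worker, followed by complementary pairs, followed by groups with at most $n_0$ workers in total. Consequently,
\[
M_n=\max\{h(M_{n-1}),\,\pi(M_{n-2})\}\qquad\text{for all }n>n_0 .
\]
\end{description}
\end{theorem}

We next turn to closed domains that are large but not necessarily the largest. Call a nonempty set $U\subseteq W$ \textbf{unskilled} for $\D$ if, for every $C\in\D$, no worker of $U$ affects a worker outside $U$. This is assumption (ii) of the USC condition. The whole set $W$ is trivially unskilled.

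\begin{theorem}\label{thm_uni}
\normalfont
There are absolute constants $c_1,c_2>0$ such that the following holds for every nonempty closed domain $\D$ that guarantees stability.
\begin{description}
\item[(i)] If a smallest unskilled set for $\D$ has $k$ workers, then $\log|\D|\leq c_22^n/\sqrt k$. This is tight for all $1\leq k\leq n$: in the USC domain with $n-k$ skilled and $k$ unskilled workers, the smallest unskilled set has $k$ workers and $\log|\D|\geq c_12^n/\sqrt k$.
\item[(ii)] Suppose effects are bidirectional: whenever $w$ affects $w'$ for some member of $\D$, $w'$ affects $w$ for some member of $\D$. Then $\log|\D|\leq c_22^n/\sqrt n$.
\end{description}
\end{theorem}

Theorem 3 of \cite{H21} shows that effects between workers are always bidirectional in the quasi-linear market. By part (ii), a closed domain of the discrete market that shares this symmetry and guarantees stability has a vanishing logarithmic size relative to $\log h_n$.

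\section{Arbitrary domains}\label{Sec_All}

Let $R_n$ be the number of all choice functions on $n$ workers. They are induced by $(2^n)!=2^{\Theta(n2^n)}$ preferences, but their number is much smaller.

\begin{theorem}\label{thm_all}
\normalfont
For every $n\geq1$, $R_n<4^{2^n}$ and $R_n<h_n^3$. As $n\to\infty$, $\log R_n\geq(7/4-o(1))2^n$.
\end{theorem}

Combining this with Theorem \ref{thm_exist}, we obtain
\[
R_n^{1/3}<h_n\leq M_n\leq R_n^{4/7+o(1)} .
\]
In words, a firm that reports within the largest multi-group USC domain can convey more than a third of the bits needed to describe an arbitrary choice function. Every closed domain that guarantees stability must asymptotically give up at least three sevenths of them.

The lower bound on $R_n$ also shows that closedness cannot be removed from Theorems \ref{thm_sp} and \ref{thm_uni}(i).

\begin{example}\label{exam_leader}
\normalfont
Fix a worker $s$. For each choice function $C'$ on $W-s$, let $C(X)=C'(X-s)+s$ if $s\in X$, and $C(X)=\emptyset$ otherwise. This is a case of the leader--follower markets of \cite{H23b}. Assign $s$ to her first choice. If it is a firm, let that firm choose among the workers who find it acceptable. Leave everyone else unemployed.

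The outcome is stable, since $s$ is available to no other firm. It is strategy-proof, since any other worker can influence only whether she is a candidate at that firm. The domain has $R_{n-1}\geq2^{(7/8-o(1))2^n}$ members, while $h_n<2^{0.68\cdot2^n}$. For $n\geq2$, its smallest unskilled set is $W-s$. The domain owes its size to the fact that only one firm ever hires.
\end{example}

\section{Concluding remarks}\label{Sec_Concl}

Among closed domains, the problem with strategy-proofness is solved for every $n$. The problem of existence is solved only up to the last $n_0$ workers of the hierarchy. We have not computed $n_0$ or the exact value of $M_n$. We conjecture that $M_n=a_n$ for all $n$, and the proof of Theorem \ref{thm_exist} reduces this conjecture to finitely many cases.

Without closedness, Example \ref{exam_leader} and Theorem \ref{thm_all} place the logarithm of the maximum size between $(7/8-o(1))2^n$ and $2\cdot2^n$. We do not know the right constant.

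\section{Appendix}

\subsection{Preliminary lemmata}

\begin{lemma}\label{lma_dec}
\normalfont
Let $T$ and $L$ be disjoint sets of workers. Take a choice function $B$ on $T$ and, for each satisfactory set $A$ of $B$, a choice function $C_A$ on $L$. The formula
\begin{equation}\label{dec}
C(X)=A\cup C_A(X\cap L),\qquad\text{where }A=B(X\cap T),
\end{equation}
is a bijection from such lists to the choice functions on $T\cup L$ for which no worker of $L$ affects a worker of $T$. The substitutes and complements of $C$ within $T$ are those of $B$, and within $L$ they are those of the functions $C_A$.
\end{lemma}

\begin{proof}
Given a list, rank sets first by their intersection $A$ with $T$, using a preference that induces $B$. When $A$ is satisfactory, break ties by a preference that induces $C_A$; break other ties arbitrarily. This preference induces (\ref{dec}). The formula shows that $L$ does not affect $T$, that $C$ determines the list, and that the last assertion holds.

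Conversely, suppose $L$ does not affect $T$ for $C$. Let $B$ be the restriction of $C$ to $T$, and $C_A$ the restriction of $C^A$ to $L$. Adding the workers of $X\cap L$ one at a time gives $C(X)\cap T=B(X\cap T)=A$. By (\ref{irc}), $C(X)=C(A\cup(X\cap L))$, which is (\ref{dec}).
\end{proof}

Taking $T$ to be the first group and using induction proves (\ref{size}).

\begin{lemma}\label{lma_exist}
\normalfont
The domain of any hierarchy guarantees stability. The domain of a USC hierarchy with at most two workers per group admits a stable and strategy-proof mechanism.
\end{lemma}

\begin{proof}
Suppose first that there is one group, with sides $P$ and $Q$; this is the case of \cite{O08}. Write $\eta\leq\eta'$ if every worker of $P$ weakly prefers $\eta$ and every worker of $Q$ weakly prefers $\eta'$. The matchings form a finite lattice under this order. Let $\Phi(\eta)(w)$ be the best option for $w$ among $\nul$ and the firms $f$ with $w\in Ch_f(A_f(\eta)+w)$.

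As $\eta$ increases, each $A_f(\eta)$ gains workers of $P$ and loses workers of $Q$. So workers of $P$ lose options and workers of $Q$ gain options. Hence $\Phi$ is increasing, and it has a fixed point $\eta$ by Tarski's theorem. At a fixed point, $\eta(w)\succeq_w\nul$, and a worker $w\in A_f(\eta)$ is chosen from $A_f(\eta)$ exactly when $\eta(w)=f$. This is (\ref{stable}).

With several groups, apply Lemma \ref{lma_dec} to each firm, with $T$ the first group. Find a stable matching of $T$ for the functions $B$. Give each firm the function $C_A$, where $A$ is the set it has hired, and match the later groups stably by induction. By (\ref{dec}), the combined matching satisfies (\ref{stable}).

In a USC hierarchy with at most two workers per group, each stage involves substitutable choice functions on at most two workers. For these, $|C(X)|$ is nondecreasing in $X$. When firms' preferences are substitutable and have this property, the worker-proposing DA is stable and strategy-proof for workers (\citealp{HM05}). Use it at every stage. A worker's report does not influence earlier stages, and her assignment is settled in her own stage, so she cannot gain by misreporting.
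\end{proof}

The \textbf{graph} of a domain $\D$ has vertex set $W$. It has a substitute (complement) arc from $w$ to $w'$ if $w$ is a substitute (complement) to $w'$ for some $C\in\D$. Both arcs may be present. Its components are its strongly connected components.

\begin{lemma}\label{lma_cycle}
\normalfont
Let $\D$ be closed and guarantee stability. Order the components of its graph in any way such that no arc leads to an earlier component. Then the components can be divided into sides so that $\D$ lies in the domain of the resulting hierarchy. If $\D$ admits a stable and strategy-proof mechanism, the hierarchy can be taken to be a USC hierarchy.
\end{lemma}

\begin{proof}
Take a directed cycle $w_1\to\cdots\to w_\ell\to w_1$ with distinct vertices, and read indices modulo $\ell$. Let $C_i\in\D$ and $X_i$ witness the arc $w_i\to w_{i+1}$ as in Definition \ref{Def_sc}. Give firm $f_i$ the choice function $C_i^{Z_i}\in\D$, where $Z_i=X_i\setminus\{w_i,w_{i+1}\}$. Worker $w_i$ has the list $f_{i-1}\succ f_i\succ\nul$, and the remaining workers find no firm acceptable.

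In a stable matching $\eta$, put $x_i=0$ if $\eta(w_i)=f_{i-1}$, and $x_i=1$ otherwise. Then $A_{f_i}(\eta)$ is $\{w_{i+1}\}$ if $x_i=0$, and $\{w_i,w_{i+1}\}$ if $x_i=1$. By (\ref{stable}),
\begin{equation}\label{prop}
x_{i+1}=x_i\ \text{ on a substitute arc},\qquad x_{i+1}=1-x_i\ \text{ on a complement arc}.
\end{equation}
Hence every directed cycle, and so every closed directed walk, has an even number of complement arcs.

Fix a worker $w_0$ in a component. All directed walks from $w_0$ to a given worker $w$ of that component have the same parity of complement arcs, since they can be closed by the same return walk. Assign $w$ to a side according to this parity. Within the component, substitute arcs then stay on one side and complement arcs cross sides. This proves the first statement.

Now let $\eta$ be selected by a stable and strategy-proof mechanism in the market above. Suppose some $x_i$ equals $1$, say $x_1=1$. Let $w_1$ report only $f_\ell$ as acceptable, and define $x_i'$ from the new outcome. Since $w_1$ is no longer available to $f_1$, we have $x_2'=1-x_2$. Applying (\ref{prop}) to the remaining arcs gives $x_i'=1-x_i$ all around the cycle, and finally $x_1'=0$. Thus $w_1$ gains her first choice, a contradiction. So all $x_i$ are $0$, and the cycle has no complement arc. Every arc within a component lies on a directed cycle, so we may put each component on one side.
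\end{proof}

Let $C$ be a substitutable choice function on $K$. A worker rejected from a set is then rejected from all its supersets. Call $Y\subseteq K$ \textbf{saturated} if $w\in C(Y+w)$ for all $w\in K\setminus Y$, and let
\[
\overline X=X\cup\{w\in K\mid w\notin C(X+w)\}.
\]

\begin{lemma}\label{lma_sat}
\normalfont
For substitutable $C$, the set $\overline X$ is the smallest saturated set containing $X$. The family of saturated sets is closed under intersection, has $r(C)$ members, and determines $C$.
\end{lemma}

\begin{proof}
Every worker of $\overline X\setminus C(X)$ is rejected from a subset of $\overline X$. Hence $C(\overline X)\subseteq C(X)$, and (\ref{irc}) gives $C(\overline X)=C(X)$. If some $w\notin\overline X$ were rejected from $\overline X+w$, then (\ref{irc}) would give $C(\overline X+w)=C(X)=C(X+w)$, and so $w\in\overline X$. Thus $\overline X$ is saturated. By substitutability, every saturated superset of $X$ contains $\overline X$. Applying this to the intersection of two saturated sets shows that the intersection is saturated.

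If $A=C(X)$, then $A\subseteq X\subseteq\overline A$ by (\ref{irc}), so $\overline X=\overline A$. Therefore $C(X)=C(X')$ if and only if $\overline X=\overline{X'}$, and there are $r(C)$ saturated sets. They determine the map $X\mapsto\overline X$, and $C(X)$ is the smallest set $A$ with $\overline A=\overline X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_sp}}

\begin{lemma}\label{lma_inj}
\normalfont
For $k\geq2$ and $x>0$, $g_{k,0}(x)\leq g_{k-1,0}(x+x^2)$. The inequality is strict if $k\geq3$.
\end{lemma}

\begin{proof}
Let $C$ be substitutable on a set $K$ of $k$ workers. Fix $v\in K$, and let $C'$ be the restriction of $C$ to $K'=K-v$. Let $\mathcal F$ and $\mathcal F'$ be the families of saturated sets of $C$ and $C'$. Then
\begin{equation}\label{trace}
\mathcal F'=\{Y\subseteq K'\mid Y\in\mathcal F\text{ or }Y+v\in\mathcal F\}.
\end{equation}
Indeed, if $Y\in\mathcal F'$, then $\overline Y$ is $Y$ or $Y+v$. The reverse inclusion follows from substitutability. Define
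\[
\mathcal B=\{Y\subseteq K'\mid Y\in\mathcal F\text{ and }Y+v\in\mathcal F\}\subseteq\mathcal F'.
\]
By (\ref{trace}) and Lemma \ref{lma_sat}, $r(C)=r(C')+|\mathcal B|$.

We claim that a set $Y\in\mathcal F'$ belongs to $\mathcal F$ if and only if it is contained in a member of $\mathcal B$. If $Y\subseteq B\in\mathcal B$, then $v\in C(B+v)$. So $v\in C(Y+v)$, and $Y\in\mathcal F$. Conversely, let $Y\in\mathcal F$, and take a maximal $B\in\mathcal F$ with $Y\subseteq B\subseteq K'$. Suppose $B+v\notin\mathcal F$. Then some $w\notin B+v$ is rejected from $B+v+w$, so that
\[
v\in C(B+v)=C(B+w+v).
\]
Hence $\overline{B+w}$ is a saturated subset of $K'$ larger than $B$, a contradiction. So $B\in\mathcal B$, which proves the claim.

The pair $(C',\mathcal B)$ therefore determines $\mathcal F$. Each $Y\in\mathcal B$ contributes both $Y$ and $Y+v$. Each other $Y\in\mathcal F'$ contributes exactly one of them, and the claim tells us which. By Lemma \ref{lma_sat}, the map $C\mapsto(C',\mathcal B)$ is injective. Thus
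\[
g_{k,0}(x)\leq\sum_{C'}\ \sum_{\mathcal B\subseteq\mathcal F'}x^{r(C')+|\mathcal B|}=\sum_{C'}\bigl(x(1+x)\bigr)^{r(C')}=g_{k-1,0}(x+x^2).
\]
Finally, a family $\mathcal B$ that comes from some $C$ is closed under intersection. If $k\geq3$ and $C'$ rejects nobody, then $\mathcal F'=2^{K'}$ has a subfamily that is not. So the inequality is strict.
\end{proof}

Iterating Lemma \ref{lma_inj} and using (\ref{small}), we have $g_{k,0}(x)\leq h^{(k)}(x)$ for $x>0$, with equality exactly when $k\leq2$. All these polynomials are strictly increasing for $x>0$. By (\ref{size}), the domain of a USC hierarchy has at most $h^{(n)}(1)=h_n$ members, with equality exactly when all groups have at most two workers. Lemma \ref{lma_cycle} now gives the upper bound and the necessity of the stated form. Conversely, the domains of that form are closed, and Lemma \ref{lma_exist} supplies the mechanism.

\subsection{Proof of Theorem \ref{thm_exist}}

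We need two estimates for a single group. Throughout, its sides $P$ and $Q$ have $p$ and $q$ workers, and $k=p+q$.

Let $\delta_q$ be the number of upward closed families of subsets of a $q$-element set. These are the Dedekind numbers: $\delta_0,\ldots,\delta_4$ are $2,3,6,20,168$. Splitting a family according to one element gives $\delta_{q+1}\leq\delta_q^2$.

Order the substitutable choice functions on $P$ by pointwise inclusion. Let $b_{p,q}$ be the number of increasing maps $Z\mapsto C_Z$ from $2^Q$ into this ordered set. A choice function $C$ satisfying Definition \ref{Def_hier}(i) defines such a map by $C_Z(Y)=C(Y\cup Z)\cap P$. It is determined by this map and the analogous one with the sides exchanged. Hence
\begin{equation}\label{two}
g_{p,q}(1)\leq b_{p,q}\,b_{q,p}.
\end{equation}
We also have
\begin{equation}\label{bb}
b_{p,q}\leq b_{p,0}^{\,2^q},\qquad b_{p,q}\leq\delta_q^{\,2^p-1},\qquad b_{p,q+1}\leq\tfrac12b_{p,q}(b_{p,q}+1).
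\end{equation}
The first inequality ignores monotonicity. For the second, note that for each $Y\subsetneq P$, the sets $Z$ such that $Y$ is saturated for $C_Z$ form an upward closed family. These families determine the map by Lemma \ref{lma_sat}. For the third, an increasing map on the subsets of $q+1$ elements is a comparable pair of increasing maps on the subsets of $q$ elements.

\begin{lemma}\label{lma_bit}
\normalfont
$g_{p,q}(1)\leq2^{2^k-1}$. Consequently, $2g_{p,q}(x)\leq(2x)^{2^k}$ for all $x\geq1$.
\end{lemma}

\begin{proof}
The second statement follows from the first because $g_{p,q}$ has degree $2^k$. For the first, assume $p\geq q$ and use (\ref{two}) and (\ref{bb}).

(1) If $q=0$, then $g_{p,0}(1)=b_{p,0}\leq\delta_0^{2^p-1}=2^{2^p-1}$.

(2) Let $q=1$. We know $g_{1,1}(1)=7$. For $p\geq2$, Lemma \ref{lma_inj} gives $b_{p,0}\leq h_p$, so $b_{p,1}\leq h_{p+1}/2$. Also $b_{1,p}\leq\delta_p$. It suffices to show $h_{p+1}\delta_p\leq2^{2^{p+1}}$. For $p=2$, we have $42\cdot6<2^8$. For $p=3$, we have $(h_4+1)\delta_3=36140<2^{16}$. The latter inequality extends to larger $p$ by squaring, since $h_{j+1}+1\leq(h_j+1)^2$.

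(3) Let $2\leq q\leq p\leq3$. The six substitutable functions on two workers form two four-element chains with common endpoints and no other comparabilities. This ordered set has six intervals with one element, six with two, four with three, and one with six. An increasing map on the subsets of a two-element set amounts to an interval and an ordered pair of its elements. So $b_{2,2}=6+6\cdot4+4\cdot9+36=102$, and $b_{2,3}\leq5253$. Therefore
\[
g_{2,2}(1)\leq102^2<2^{15},\qquad g_{3,2}(1)\leq6^7\cdot5253<2^{31},\qquad g_{3,3}(1)\leq20^{14}<2^{63}.
\]

(4) Let $p\geq4$ and $q\geq2$. From $\delta_4=168$ we get $\log\delta_j\leq0.463\cdot2^j$ for all $j\geq4$. Thus
\[
\log g_{p,q}(1)\leq2^p\bigl[\log\delta_q+0.463\,(2^q-1)\bigr]-\log\delta_q .
\]
The bracket is below $3.98$ for $q=2$, below $7.57$ for $q=3$, and below $0.926\cdot2^q$ for $q\geq4$. In each case it is less than $2^q$, and $\log\delta_q\geq1$.
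\end{proof}

\begin{lemma}\label{lma_large}
\normalfont
There are constants $k_0$ and $x_0$ such that $g_{p,q}(x)<h^{(k)}(x)$ whenever $k\geq3$, $x\geq1$, and either $k\geq k_0$ or $x\geq x_0$.
\end{lemma}

\begin{proof}
Put $m=2^k$ and $t=1/x$. Let $\nu_d$ be the number of choice functions counted by $g_{p,q}$ that have exactly $d$ unsatisfactory sets. Then $g_{p,q}(x)=x^m\sum_d\nu_dt^d$, while $h^{(k)}(x)>h(x)^{m/2}=x^m(1+t)^{m/2}$. It suffices to prove
\begin{equation}\label{goal}
\sum_d\nu_dt^d\leq(1+t)^{m/2}.
\end{equation}

Write $X\sqsubseteq X'$ if $X\cap P\subseteq X'\cap P$ and $X\cap Q\supseteq X'\cap Q$. This order is a Boolean lattice with top $P$ and bottom $Q$. By Definition \ref{Def_hier}(i), a worker of $P$ rejected from $X$ is rejected from every set above $X$. Likewise, a worker of $Q$ rejected from $X$ is rejected from every set below $X$. A choice function is determined by its unsatisfactory sets and one rejected worker $w$ for each of them, because $C(X)=C(X-w)$.

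\emph{Step 1: fixed $k$ and large $x$.} We have $\nu_0=1$. If there is only one unsatisfactory set, it is the side of any worker rejected from it, so $\nu_1\leq k<m/2$. Hence (\ref{goal}) holds for all sufficiently small $t$.

It remains to prove (\ref{goal}) for all $t\in(0,1]$ when $k$ is at least some $k_0$, since Step 1 then provides one $x_0$ for the finitely many smaller groups. By summation by parts, it is enough to show
\begin{equation}\label{partial}
\sum_{d\leq j}\nu_d\leq\sum_{d\leq j}\binom{m/2}{d}\qquad\text{for }0\leq j\leq m .
\end{equation}
From now on $k$ is sufficiently large, and implied constants are absolute.

\emph{Step 2: $j\leq m/k^3$.} Call two sets neighbors if they differ in one worker. Every unsatisfactory set is joined to $P$ or $Q$ by a path of unsatisfactory neighbors. Run a breadth-first search from $P$ and $Q$. For each inspected set, record $0$ if it is satisfactory. Otherwise record a rejected worker, and queue in a fixed order the neighbors not yet encountered.

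The record determines the choice function. If there are $d$ unsatisfactory sets, it has $d$ nonzero entries and can be padded with zeros to length $2+dk$. For $1\leq d\leq m/k^3$, we obtain
\[
\nu_d\leq\binom{2+dk}{d}k^d\leq\bigl(ek(k+2)\bigr)^d\leq\Bigl(\frac{k^3}{2}\Bigr)^d\leq\Bigl(\frac{m}{2d}\Bigr)^d\leq\binom{m/2}{d}.
\]

\emph{Step 3: $m/k^3\leq j\leq m$.} Take a choice function with at most $j$ unsatisfactory sets. Let $\mathcal U$ be the family of sets from which some worker of $P$ is rejected. It is upward closed for $\sqsubseteq$. Let $\mathcal A$ be the family of its minimal members. We show that $|\mathcal A|=O(jk^{-1/3})$.

Let $\mu_i$ and $\alpha_i$ be the fractions of level $i$ of the lattice that lie in $\mathcal U$ and $\mathcal A$. By double counting, the sets covering a member of $\mathcal U$ of level $i-1$ fill a fraction at least $\mu_{i-1}$ of level $i$. They lie in $\mathcal U\setminus\mathcal A$. So $\mu_i\geq\mu_{i-1}+\alpha_i$, with $\mu_{-1}=0$, and
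\begin{equation}\label{lym}
j\geq|\mathcal U|\geq\sum_i\alpha_i\sum_{l\geq i}\binom kl .
\end{equation}
Suppose $i\leq k/2+k^{2/3}$. For $i\leq l\leq i+k^{1/3}$, the ratio $\binom k{l+1}/\binom kl=(k-l)/(l+1)$ is at least $1-5k^{-1/3}$. The inner sum in (\ref{lym}) is therefore $\Omega(k^{1/3})\binom ki$. Hence these levels contain $O(jk^{-1/3})$ members of $\mathcal A$. By Hoeffding's inequality, the higher levels contain at most $me^{-2k^{1/3}}\leq m/k^4\leq j/k$ sets in all. This proves the bound on $|\mathcal A|$. By symmetry, it also holds for the maximal sets from which some worker of $Q$ is rejected.

List these minimal and maximal sets, each with one rejected worker from the corresponding side. The list identifies every unsatisfactory set and a worker rejected from it, so it determines the choice function. It consists of at most $\lambda$ of the $km$ possible pairs of a set and a worker, where $\lambda=\Theta(jk^{-1/3})$. Since $km/\lambda=O(k^{13/3})$,
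\[
\sum_{d\leq j}\nu_d\leq\Bigl(\frac{ekm}{\lambda}\Bigr)^{\lambda}=2^{O(jk^{-1/3}\log k)}\leq2^{j/2}.
\]
The right side of (\ref{partial}) is at least $2^{\min\{j,m/2\}}\geq2^{j/2}$. This completes the proof.
\end{proof}

We now prove the theorem. By Lemmata \ref{lma_exist} and \ref{lma_cycle}, $M_n$ is the maximum of (\ref{size}) over all hierarchies, and every domain attaining it is the full domain of a hierarchy.

(i) Example \ref{exam_pairs} gives $M_n\geq a_n$. Applying Lemma \ref{lma_bit} to each polynomial in (\ref{size}) gives $2M_n\leq2^{2^n}$.

(ii) Take a hierarchy attaining $M_n$. Since the polynomials in (\ref{size}) are strictly increasing, any final segment of it with $j$ workers has a domain of size $M_j\geq h_j$. Choose $j_0$ with $h_{j_0}\geq x_0$, and let $n_0=k_0+j_0$.

A group with at least three workers must have fewer than $k_0$ workers and be followed by fewer than $j_0$ workers. Otherwise, by Lemma \ref{lma_large}, splitting it into single workers would increase (\ref{size}). Hence the first such group, if there is one, and all later groups contain at most $n_0$ workers in total.

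The remaining groups have at most two workers. For $x\geq1$, (\ref{small}) gives $h(h(x))<\pi(x)$. So each group of two is a complementary pair, and no single worker directly follows another. Expanding (\ref{small}) also gives
\[
h(\pi(x))-\pi(h(x))=2x^2\bigl(h(h(x))-x\bigr)>0 .
\]
So no single worker directly follows a pair. Among the remaining groups, only the first can therefore be a single worker. For $n>n_0$, the first group of the hierarchy is a single worker or a pair, which gives the recurrence.

\subsection{Proof of Theorem \ref{thm_uni}}

We use the following published bound: the number of families of subsets of a $p$-element set that are closed under intersection is $2^{O(2^p/\sqrt p)}$ (\citealp{Al89}; \citealp{BDKKS91}). It bounds $b_{p,0}$ by Lemma \ref{lma_sat}. It also bounds $\delta_p$, because downward closed families are closed under intersection and are as numerous as upward closed ones. For $p\geq q$ and $k=p+q$, (\ref{two}) and (\ref{bb}) give
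\begin{equation}\label{sscc}
\log g_{p,q}(1)\leq2^q(\log b_{p,0}+\log\delta_p)=O(2^k/\sqrt k).
\end{equation}

(i) Let $U$ be a smallest unskilled set. No arc of the graph of $\D$ leaves $U$. The workers reachable from any member of $U$ form an unskilled set, which must be $U$. So $U$ is a component, and we may place it last in Lemma \ref{lma_cycle}. Let its sides have sizes $p$ and $q$. Applying Lemma \ref{lma_bit} to the earlier groups gives
\[
2|\D|\leq\bigl(2g_{p,q}(1)\bigr)^{2^{n-k}},
\]
and the upper bound follows from (\ref{sscc}).

Now consider the USC domain with $k$ unskilled workers. For each unskilled $w'$ and each $w\neq w'$, it contains the choice function of $\{w\}\succ\{w'\}\succ\emptyset$. So every unskilled set contains all $k$ unskilled workers. By Lemma \ref{lma_dec}, the domain has $b_{k,0}^{\,2^{n-k}}$ members that never reject a skilled worker.

To bound $b_{k,0}$ from below, always accept $k-1$ of the workers, and accept the last one exactly when the set of other available workers lies in a given downward closed family. This is a choice function by Lemma \ref{lma_dec}, and it is substitutable. Distinct collections of sets from the middle level generate distinct downward closed families. So
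\[
\log b_{k,0}\geq\binom{k-1}{\lfloor(k-1)/2\rfloor}=\Omega(2^k/\sqrt k),
\]
as in \cite{E07}. The lower bound follows.

(ii) If effects are bidirectional, no arc joins different components. Merge one side of every component into $P$ and the other sides into $Q$. Then $\D$ lies in the domain of a hierarchy with one group, and (\ref{sscc}) applies with $k=n$.

\subsection{Proof of Theorem \ref{thm_all}}

(1) \emph{The upper bounds.} For a choice function $C$ and $A\subseteq W$, let $d_C(A)$ be the number of sets $X$ with $C(X)=A$. We claim that $d_C$ determines $C$. Suppose $d_C=d_{C'}$, and let $v$ be an injective utility function on $2^W$ that induces $C$. Then
\[
\sum_Xv(C(X))=\sum_Ad_C(A)v(A)=\sum_Xv(C'(X)).
\]
Since $v(C(X))\geq v(C'(X))$ for every $X$, equality holds term by term, and $C=C'$.

The vector $d_C$ has $2^n$ nonnegative integer entries with sum $2^n$. Hence
\[
R_n\leq\binom{2^{n+1}-1}{2^n}<4^{2^n}.
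\]
We have $h_3^3=74088>4^8$ and $h_{n+1}>h_n^2$, so $h_n^3>4^{2^n}$ for $n\geq3$. For $n=1,2$, the binomial coefficient is $3<2^3$ and $35<6^3$.

\medskip
(2) \emph{A random choice function.} Let $W=\{1,\ldots,n\}$ and fix $\varepsilon\in(0,1/2)$. Label each subset of $W$ independently: \emph{open} with probability $1/2$, \emph{active} with probability $1/2-\varepsilon$, and \emph{permanent} with probability $\varepsilon$. Then perform steps $i=1,\ldots,n$. At step $i$, consider each set $A$ with $i\notin A$ such that $A+i$ is currently open.
\begin{itemize}
\item If $A$ is permanent, it captures $A+i$.
\item If $A$ is currently active, toss a fair coin. On heads, $A$ captures $A+i$ and stays active. On tails, $A$ retires and is no longer active.
\end{itemize}
A captured set is no longer open. At the end, put $C(X)=A$ if $X$ was captured by $A$, and $C(X)=X$ if $X$ was not captured.

We show that $C$ is a choice function. For distinct uncaptured sets of equal size, write $A\rhd A'$ if $A$ captured a superset of $A'$. Suppose there is a cycle $A_1\rhd A_2\rhd\cdots\rhd A_1$, where $A_j$ captured $X_j=A_j+i_j\supset A_{j+1}$. Let $i$ be the least of the $i_j$. Worker $i$ enters at some move of the cycle, so she also leaves at some move. That is, for some $l$ we have $i\in A_l$ and $A_{l+1}=X_l-i$.

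Here $i_l\neq i$, because $i\in A_l$. Also $i_{l+1}\neq i$, because $X_l$ was captured only once. So both $i_l$ and $i_{l+1}$ exceed $i$. At step $i$, the set $X_l$ was therefore open, and $A_{l+1}$ was active or permanent. Then $A_{l+1}$ either captured $X_l$ or retired, and both are impossible.

Thus $\rhd$ is acyclic. Rank all uncaptured sets above all captured sets. Among uncaptured sets, put larger sets first and break ties consistently with $\rhd$. This preference induces $C$.

\medskip
(3) \emph{Its entropy.} Draw $X\subseteq W$ uniformly. Let $y_i$ and $z_i$ be the probabilities, given $X$, that $X$ is open and active after step $i$. Steps $1,\ldots,i-1$ act separately and identically on the classes of sets that agree outside $\{1,\ldots,i-1\}$. So the states of $A$ and $A+i$ before step $i$ are independent and identically distributed, with a distribution that depends only on $A\cap\{1,\ldots,i-1\}$. Hence $(y_i,z_i)$ is a Markov chain. It starts at $(1/2,1/2-\varepsilon)$ and moves from $(y,z)$ to
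\begin{equation}\label{chain}
\bigl(y(1-z/2-\varepsilon),\ z\bigr)\qquad\text{or}\qquad\bigl(y,\ z(1-y/2)\bigr),
\end{equation}
each with probability $1/2$. In particular, $\mathbb E y_n\leq(1-\varepsilon/2)^n$. The expected number of coins tossed at step $i+1$ is $2^{n-1}\mathbb E[y_iz_i]$.

Consider the record of all labels and tosses. The labels have entropy at least $2^n$. Given the labels, the entropy of the tosses is their expected number, because each toss is fair and the past determines whether another is made.

The record can be recovered from $C$, the family of permanent sets, and the family of sets still open at the end. Indeed, the initially open sets are the captured ones and those still open, and the tosses are found by replaying the steps. Let $H$ be the binary entropy function. By subadditivity and concavity, the two families have entropy at most $2^nH(\varepsilon)$ and $2^nH(\mathbb Ey_n)$. The entropy of $C$ is at most $\log R_n$, so
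\[
2^{-n}\log R_n\geq1+\frac12\sum_{i<n}\mathbb E[y_iz_i]-H(\varepsilon)-H(\mathbb Ey_n).
\]
Keep only the first $k$ terms of the sum, which are polynomials in $\varepsilon$. Let $n\to\infty$, then $\varepsilon\to0$, and then $k\to\infty$. We obtain
\begin{equation}\label{liminf}
\liminf_{n\to\infty}2^{-n}\log R_n\geq1+\frac12\sum_{i\geq0}\mathbb E[y_iz_i],
\end{equation}
where the chain (\ref{chain}) now has $\varepsilon=0$.

In that chain, a uniformly chosen coordinate falls by $yz/2$ at each move. So the chain converges to some $(y_\infty,z_\infty)$ with $y_\infty z_\infty=0$, and
\[
\frac12\sum_{i\geq0}y_iz_i=1-y_\infty-z_\infty=1-|y_\infty-z_\infty| .
\]
The quantity $(y-z)^2+yz/4$ starts at $1/16$. Its expected change in one move is
\[
\frac{y^2z^2}{4}-\frac{yz(y+z)}{16}=\frac{yz}{16}\,(4yz-y-z)\leq0,
\]
since $y,z\leq1/2$. Therefore $\mathbb E(y_\infty-z_\infty)^2\leq1/16$, and $\mathbb E|y_\infty-z_\infty|\leq1/4$. The right side of (\ref{liminf}) is thus at least $7/4$.

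\end{document}
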